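\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rvE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{The Reliability Function of Variable-Length Feedback Codes: Relay Channels at All Rates and Networks Near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variable-length codes with noiseless feedback when the message passes through relays. For every discrete memoryless relay channel whose two outputs are fed back to the source and the relay, we obtain a single-letter formula for the reliability function at all positive rates below capacity. Unlike Burnashev's straight line, this function can be strictly concave. We then consider an arbitrary directed network of independent discrete memoryless channels with one source and one destination, with feedback on each link and from the destination to all nodes. Let $B^\star$ be the least total Burnashev divergence of a cut that contains the smallest minimum-capacity cut. If $B^\star$ is finite, the reliability function equals $B^\star(1-R/C)$ on an interval of rates ending at the capacity $C$. For cascades we find it at all positive rates below capacity. In both models we also determine the moderate deviations constant for backoffs $\rho_N\to0$ with $N\rho_N^2/\ln N\to\infty$, where $N$ is the expected length.
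\end{abstract}

\section{Introduction}
Over a discrete memoryless channel (DMC) with feedback, the best code of rate $R$ and expected length $N$ has error exponent $B(1-R/C)$, where $C$ is the capacity and $B$ is the largest relative entropy between two rows of the channel~\cite{Bur}. Truong and Tan~\cite{TT} proved that this law persists when the rate tends to capacity slowly. The law has a simple meaning. A code with $M$ messages and error probability $\eps$ spends time $(\ln M)/C$ delivering the message, and then time $\ln(1/\eps)/B$ confirming it.

This paper asks what replaces the law when there are relays. Different nodes now learn the message at different times, so one part of the system can confirm while another is still delivering. We answer the question at all rates for the general relay channel with feedback, and near capacity for networks of DMCs of any topology. In general the answer is neither the cut-set version of Burnashev's bound nor the exponent of an end-to-end two-phase scheme.

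\subsection{Related Works}
Yamamoto and Itoh~\cite{YI} attained Burnashev's exponent by alternating delivery and confirmation, and Berlin \emph{et al.}~\cite{BNRT} gave a converse with the same two-part structure. Polyanskiy, Poor and Verd\'u~\cite{PPV} treated fixed error probabilities. For rates $C-\rho_N$ with $\rho_N\to0$ and $\rho_N\sqrt N\to\infty$, the moderate deviations constant is $B/C$~\cite{TT}. Yavas~\cite{Yav} recently obtained one expansion that covers these regimes and identifies the logarithmic term. All of these works concern a single link.

Multi-terminal results on variable-length exponents include bounds for the broadcast channel with a common message~\cite{TTBC} and for the multiple-access channel~\cite{HAP}. They are tight for special classes of channels. The scheme of Heidari, Anastasopoulos and Pradhan~\cite{HAP} contains a hybrid phase of data and confirmation, and it is the closest precedent for our relay scheme. Signalling an error during data transmission is an older idea~\cite{Kud,BNZ}.

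Cover and El Gamal~\cite{CEG} found the capacity of the relay channel with feedback. Tan~\cite{Tan} bounded the fixed-length reliability function of the relay channel. For arbitrary networks of DMCs, Ling and Scarlett~\cite{LS} gave max-flow bounds on fixed-length exponents at low rates. These match for two messages and pairwise reversible links. To our knowledge, the variable-length reliability function had not been determined for either model studied here.

\subsection{Main Contributions}
\begin{enumerate}
\item For every discrete memoryless relay channel with complete feedback and positive capacity, we show that the least expected length at small error probabilities is, up to a lower-order term, the value of an explicit convex program (Theorem~\ref{thm:relay}). This gives the reliability function at all positive rates below capacity. No degradedness, symmetry or positivity of the transition probabilities is assumed.
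\item For every single-source, single-destination network of DMCs with link and destination feedback, we prove the bound
\[
\rvE(R)\le\min_{S\subseteq T}B(T)\Big(1-\frac{R}{C(S)}\Big),
\]
in which delivery and confirmation are limited by two \emph{nested} cuts (Theorem~\ref{thm:net}). The bound is tight as the rate tends to zero. It is tight on an interval below capacity when $B^\star<\infty$, and at all rates for cascades.
\item In both models we obtain the moderate deviations constant when $N\rho_N^2/\ln N\to\infty$. For networks it is $B^\star/C$, and it can be computed by solving two minimum-cut problems in succession.
\end{enumerate}

\subsection{Notational Conventions}
Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, $u^t=(u_1,\ldots,u_t)$, and $1/\infty=0$. For $M$ messages and target error probability $\eps$, put
\begin{equation}
k=\ln M,\qquad L=\ln\frac1\eps,\qquad n=k+L,\qquad \Delta=\sqrt{n\ln n}+(L^2\ln n)^{1/3}.
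\end{equation}
Asymptotic notation refers to $k\to\infty$, uniformly in $L\ge\ln k$. Implied constants depend only on the channel or network.

\subsection{Organization of the Paper}
Section~\ref{sec:main} defines the models and states the results. The codes are constructed in Section~\ref{sec:ach}, and the matching lower bounds on the length are proved in Section~\ref{sec:conv}. The appendices prove the lemmas and corollaries.

\section{Problem Definition and Main Results}\label{sec:main}
\begin{definition}
A \emph{relay channel with complete feedback} is a memoryless channel on finite alphabets with input $X=(X_\rs,X_\rr)$ and output $(Y_\rr,Y_\rd)$. The source chooses $X_\rs$, the relay chooses $X_\rr$, and both observe $(Y_\rr,Y_\rd)$. The destination observes $Y_\rd$. Given $X=x$, the laws of $(Y_\rr,Y_\rd)$ and of $Y_\rd$ are denoted by $K_\rr(\cdot|x)$ and $K_\rd(\cdot|x)$.
\end{definition}

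\begin{definition}
A \emph{network with link and destination feedback} is a finite directed multigraph with node set $\calV$, a source $\rs$, and a destination $\rd$ that is reachable from $\rs$ and has no outgoing links. Cycles are allowed. Each link $e$ is a DMC $K_e$ of positive capacity whose input is chosen by the tail of $e$. The links act independently and are all used once per time step. A node observes the outputs of the links that enter or leave it, and of the links that enter $\rd$.
\end{definition}

\begin{definition}
An $(M,N,\eps)$ \emph{variable-length feedback (VLF) code} for either model consists of the following.
\begin{itemize}
\item A message $W$, uniform on $\{1,\ldots,M\}$ and given to the source.
\item For each node and each time $t\ge1$, a function that determines the node's inputs at time $t$ from its earlier observations, and also from $W$ in the case of the source.
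\item A stopping time $\tau$ of the destination's observations, with $\bbE\tau\le N$.
\item An estimate $\hat W$, determined by the destination's observations up to time $\tau$, with $\bbP(\hat W\ne W)\le\eps$.
\end{itemize}
We write $N^*(k,L)$ for the infimum of $N$ over $(e^k,N,e^{-L})$ codes, and $\eps^*(R,N)$ for the infimum of $\eps$ over $(\lceil e^{NR}\rceil,N,\eps)$ codes.
\end{definition}

\begin{definition}
Let $C$ be the capacity, given below for each model. Let $\rho_N>0$ satisfy
\begin{equation}\label{eq:rho}
\rho_N\to0,\qquad N\rho_N^2/\ln N\to\infty .
\end{equation}
The \emph{reliability function} at $0<R<C$ and the \emph{moderate deviations constant} are
\[
\rvE(R)=\lim_{N\to\infty}\frac{-\ln\eps^*(R,N)}{N},\qquad
E^*=\lim_{N\to\infty}\frac{-\ln\eps^*(C-\rho_N,N)}{N\rho_N}.
\]
An equality below includes the existence of the limit in $[0,\infty]$. An inequality applies to both the upper and the lower limit.
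\end{definition}

\begin{definition}\label{def:relay}
For a relay channel and a joint input distribution $P$, let
\begin{align*}
I_\rr(P)&=I(X_\rs;Y_\rr,Y_\rd|X_\rr),&
b_\rr(x)&=\max_{x':\,x'_\rr=x_\rr}D\big(K_\rr(\cdot|x)\,\|\,K_\rr(\cdot|x')\big),\\
I_\rd(P)&=I(X_\rs,X_\rr;Y_\rd),&
b_\rd(x)&=\max_{x'}D\big(K_\rd(\cdot|x)\,\|\,K_\rd(\cdot|x')\big).
\end{align*}
The capacity is $C=\max_P\min\{I_\rr(P),I_\rd(P)\}$~\cite{CEG}. For $v\in\{\rr,\rd\}$, call $b_v$ \emph{finite} if $b_v(x)<\infty$ for all $x$, and then write $b_v(P)=\sum_xP(x)b_v(x)$.

Let $\Lambda(k,L)$ be the minimum of $n_1+n_2+n_3$ over reals $n_1,n_2,n_3\ge0$ and input distributions $P_1,P_2,P_3$ such that
\begin{align}
n_1I_\rr(P_1)&\ge k,\label{eq:c1}\\
n_1I_\rd(P_1)+n_2I_\rd(P_2)&\ge k,\label{eq:c2}\\
n_2b_\rr(P_2)+n_3b_\rr(P_3)&\ge L,\label{eq:c3}\\
n_3b_\rd(P_3)&\ge L.\label{eq:c4}
\end{align}
The constraint involving $b_v$ is omitted if $b_v$ is not finite.

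Let $\mathcal D$ be the set of nonnegative $(\mu_\rr,\mu_\rd,\nu_\rr,\nu_\rd)$ that satisfy, for every $P$,
\begin{equation}\label{eq:dual}
\mu_\rr I_\rr(P)+\mu_\rd I_\rd(P)\le1,\qquad
\nu_\rr b_\rr(P)+\mu_\rd I_\rd(P)\le1,\qquad
\nu_\rr b_\rr(P)+\nu_\rd b_\rd(P)\le1 .
\end{equation}
If $b_v$ is not finite, we set $\nu_v=0$ and delete its terms. Define $B_{\rm rel}\in(0,\infty]$ by
\[
1/B_{\rm rel}=\max\{\nu_\rr+\nu_\rd:\ (\mu_\rr,\mu_\rd,\nu_\rr,\nu_\rd)\in\mathcal D,\ \mu_\rr+\mu_\rd=1/C\}.
\]
\end{definition}

\begin{theorem}\label{thm:relay}
For every relay channel with complete feedback and $C>0$, and for $L\ge\ln k$,
\[
\Lambda(k,L)-O(\ln n)\le N^*(k,L)\le\Lambda(k,L)+O(\Delta).
\]
\end{theorem}

\begin{corollary}\label{cor:relay}
For such a channel and every $0<R<C$,
\begin{equation}\label{eq:relayE}
\rvE(R)=\max\ \min\big\{\lambda_2b_\rr(P_2)+\lambda_3b_\rr(P_3),\ \lambda_3b_\rd(P_3)\big\}.
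\end{equation}
The maximum is over probability vectors $(\lambda_1,\lambda_2,\lambda_3)$ and distributions $P_1,P_2,P_3$ with
\[
\lambda_1I_\rr(P_1)\ge R,\qquad \lambda_1I_\rd(P_1)+\lambda_2I_\rd(P_2)\ge R .
\]
An entry of the minimum is read as $\infty$ if its $b_v$ is not finite. Under~\eqref{eq:rho}, $E^*=B_{\rm rel}/C$.
\end{corollary}

\begin{definition}
In a network, let $C_e$ be the capacity of $K_e$, and let $B_e=\max_{x,x'}D(K_e(\cdot|x)\|K_e(\cdot|x'))\in(0,\infty]$. A \emph{cut} is a set $S\subset\calV$ with $\rs\in S$ and $\rd\notin S$. Let $C(S)$ and $B(S)$ be the sums of $C_e$ and of $B_e$ over the links from $S$ to its complement. The capacity is $C=\min_SC(S)$, and a cut attaining it is a \emph{minimum cut}. The intersection $S^\star$ of all minimum cuts is itself a minimum cut~\cite{FF}. With $T$ ranging over cuts, put
\[
B_{\min}=\min_TB(T),\qquad B^\star=\min_{T\supseteq S^\star}B(T).
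\]
\end{definition}

\begin{theorem}\label{thm:net}
For every network with link and destination feedback there is a $\gamma>0$ such that the following hold for $L\ge\ln k$.
\begin{enumerate}
\item[(a)] In general,
\[
\max_{S\subseteq T}\Big\{\frac{k}{C(S)}+\frac{L}{B(T)}\Big\}-O(\ln n)\le N^*(k,L)\le\frac kC+\frac{L}{B_{\min}}+O(\Delta).
\]
\item[(b)] If $L\le\gamma k$, then $N^*(k,L)=k/C+L/B^\star+O(\Delta)$.
\item[(c)] If the network is a cascade of links $1,\ldots,m$, numbered from the source, then
\[
N^*(k,L)=\max_{i\le j}\Big\{\frac{k}{C_i}+\frac{L}{B_j}\Big\}+O(\Delta).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:net}
For such a network and every $0<R<C$,
\[
B_{\min}(1-R/C)\le\rvE(R)\le\min_{S\subseteq T}B(T)\big(1-R/C(S)\big).
\]
If $B^\star<\infty$, then
\begin{equation}\label{eq:netE}
\rvE(R)=B^\star\Big(1-\frac RC\Big)\qquad\text{for}\quad\frac{B^\star C}{B^\star+\gamma C}\le R<C .
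\end{equation}
For a cascade, $\rvE(R)=\min_{i\le j}B_j(1-R/C_i)$ for all $0<R<C$. For every such network, $E^*=B^\star/C$ under~\eqref{eq:rho}.
\end{corollary}

\begin{remark}
We compare these results with the single-link law.
\begin{itemize}
\item \emph{The reliability function can be curved.} Let $Y_\rd=X_\rr\in\{0,1\}$. Suppose that the relay hears the source through a binary symmetric channel (BSC) with constants $C_0>0$ and $B_0<\infty$ when $X_\rr=0$, and hears nothing when $X_\rr=1$. Let $h$ be binary entropy and $a=P(X_\rr=0)$. Then $I_\rr\le aC_0$, $I_\rd=h(a)$, $b_\rr=aB_0$, and $b_\rd$ is not finite. If $\bar a$ is the time average of $a$ over the three phases, the constraints give $h(\bar a)\ge R$ and an exponent of at most $B_0(\bar a-R/C_0)$. Equality holds with $a$ constant, $X_\rs$ uniform and independent of $X_\rr$, $\lambda_1=R/(aC_0)$ and $\lambda_3=0$. Thus, with $h^{-1}$ taking values in $[0,1/2]$,
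\[
\rvE(R)=B_0\big(1-R/C_0-h^{-1}(R)\big),
\]
which is strictly concave.

\item \emph{Two different cuts are needed.} Take a cascade of a BSC$(0.1)$, a BSC$(10^{-6})$ whose output is erased with probability $1/2$, and a BSC$(0.01)$. The pairs $(C_i,B_i)$ are approximately $(0.368,1.76)$, $(0.347,6.91)$ and $(0.637,4.50)$. Burnashev's bound applied to one cut at a time gives $CE^*\le B_2$. End-to-end delivery followed by end-to-end confirmation gives $CE^*\ge B_1$. The true value is $CE^*=B_3$.

\item For a network with $B^\star<\infty$, the function $\rvE$ is a single straight line on $(0,C)$ if and only if $B^\star=B_{\min}$. This holds, for example, when all links are the same DMC.

\item We do not determine $\rvE(R)$ for general graphs at positive rates below the interval in~\eqref{eq:netE}. Also, \eqref{eq:rho} asks for a backoff larger than that of~\cite{TT} by a factor $\sqrt{\ln N}$. Only the achievability proofs need this factor.
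\end{itemize}
\end{remark}

\section{Achievability Proofs}\label{sec:ach}
Each of our codes repeats a fixed-length \emph{attempt}, as in~\cite{YI}. An attempt may use a random codebook. It ends with the destination either accepting an estimate or rejecting. The following four lemmas are proved in Appendix~\ref{app:ach}.

\begin{lemma}\label{lem:repeat}
Suppose that an attempt has length $N_0=O(n)$ and at least $2M$ messages. Suppose also that for each message, on average over the codebook, it rejects with probability at most $1/n$ and accepts a wrong message with probability at most $e^{-L}/8$. Then $N^*(k,L)\le N_0+O(1)$.
\end{lemma}

\begin{lemma}\label{lem:test}
Let $K$ be a DMC, let $x^\ell$ and $z^\ell$ be input words, and put $d_t=D(K(\cdot|x_t)\|K(\cdot|z_t))$. In each case below, for large $n$, there is a test on the output word that passes with probability at least $1-n^{-3}$ under $x^\ell$.
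\begin{enumerate}
\item[(a)] If every $d_t$ is finite, the test passes under $z^\ell$ with probability at most $\exp(-\sum_td_t+O(\sqrt{\ell\ln n}))$.
\item[(b)] If $d_t=\infty$ for at least $\ln^2n$ indices, the test never passes under $z^\ell$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $(X_t,Y_t)$, $t\le N_0=O(n)$, be independent input-output pairs of a DMC $K$. Let $\bar X_t$ be a function of $X_t$, possibly constant, and put $\imath_t=\ln[K(Y_t|X_t)/P_{Y_t|\bar X_t}(Y_t|\bar X_t)]$. With probability $1-O(n^{-2})$, for all $t\le N_0$,
\[
\imath_t\le3\ln n\qquad\text{and}\qquad\Big|\sum_{u\le t}(\imath_u-\bbE\imath_u)\Big|=O(\Delta).
\]
The constants do not depend on the input distributions.
\end{lemma}

\begin{lemma}\label{lem:Lambda}
If $C>0$, then $\Lambda$ is finite, nondecreasing, positively homogeneous and subadditive on $[0,\infty)^2$. Moreover, $\Lambda(k,0)=k/C$, and $\Lambda(1,z)=1/C+z/B_{\rm rel}+o(z)$ as $z\downarrow0$.
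\end{lemma}

Throughout this section a message is a string $w=(w_1,\ldots,w_q)$ of \emph{packets} from $\{1,\ldots,F\}$, where
\[
F=\lceil e^\Delta\rceil,\qquad\delta=\ln F,\qquad q=\lceil(k+1)/\Delta\rceil .
\]
There are $F^q\ge2M$ messages. The definition of $\Delta$ gives $\Delta=o(n)$ and
\begin{equation}\label{eq:Delta}
q\delta=k+O(\Delta),\qquad\frac n\Delta\ln n\le\Delta,\qquad\frac L\Delta\sqrt{\Delta\ln n}\le\Delta .
\end{equation}
Put $k'=k+A\Delta$ and $L'=L+A\Delta$, where $A$ is a large constant chosen last. Within the proofs, the constants in $O(\Delta)$ do not depend on $A$, provided that $k$ is large in terms of $A$.

\begin{proposition}[Achievability of Theorem~\ref{thm:relay}]\label{prop:relay}
For a relay channel with complete feedback and $C>0$, we have $N^*(k,L)\le\Lambda(k,L)+O(\Delta)$.
\end{proposition}

\begin{remark}
Phase 1 delivers the message to the relay. It combines superposition coding~\cite{CEG} with the threshold stopping rule of~\cite{PPV}. Phase 2 completes delivery to the destination, and the same symbols confirm the relay's estimate. Phase 3 confirms both estimates.
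\end{remark}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:relay}]
Let $(n_i,P_i)_{i=1}^3$ attain $\Lambda(k',L')$. Since $n_1+n_2\ge\Lambda(k',0)$, subadditivity gives $n_3\le L'\Lambda(0,1)$. Round $n_1$ and $n_2$ up to integers. For $v\in\{\rr,\rd\}$, let $\phi_v(x)$ attain the maximum that defines $b_v(x)$. The map $\phi_\rr$ changes only the source's letter.

Let $\imath_\rr$ be the information density of $X_\rs$ and $(Y_\rr,Y_\rd)$ given $X_\rr$ under $P_1$. Let $\imath_\rd$ be that of $X$ and $Y_\rd$, under $P_1$ in Phase 1 and under $P_2$ in Phase 2. Undefined values are set to $-\infty$.

\emph{1) Encoding:} Append a dummy packet $w_{q+1}=1$ to every message. For each $t\le n_1$ and each prefix $w^{j-1}$, $1\le j\le q+1$, draw $x_{\rr,t}(w^{j-1})$ from the $X_\rr$-marginal of $P_1$. For each extension $w^j$, draw $x_{\rs,t}(w^j)$ from $P_1(\cdot|x_{\rr,t}(w^{j-1}))$. For $n_1<t\le n_1+n_2$ and each message $w$, draw an input pair $x_t(w)$ from $P_2$. All draws use independent randomness. Suppose that $w$ is sent.

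\begin{itemize}
\item \emph{Phase 1} has length $n_1$ and is divided into blocks. In block $j$ the source sends $x_{\rs,t}(w^j)$ and the relay sends $x_{\rr,t}(\tilde w^{j-1})$, where $\tilde w^{j-1}$ holds its earlier decisions. For $j\le q$, the score of a packet value $a$ is the sum of $\imath_\rr$ over the block so far, evaluated at the source letters $x_{\rs,t}(\tilde w^{j-1},a)$. The block ends when some score reaches $\delta+3\ln n$, and $\tilde w_j$ is the least value with such a score. Block $q+1$ fills the rest of the phase. Packets undecided at time $n_1$ are set to $1$. This defines the relay's estimate $\tilde w$. The source knows all the relay's decisions through feedback.

\item \emph{Phase 2} has length $n_2$. The relay sends its letter of $x_t(\tilde w)$. The source chooses its letter so that the input pair is $x_t(\tilde w)$ if $\tilde w=w$, and $\phi_\rr(x_t(\tilde w))$ otherwise. If $b_\rr$ is finite, the relay then becomes \emph{alarmed} unless
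\begin{equation}\label{eq:test2}
\sum_{t=n_1+1}^{n_1+n_2}\ln\frac{K_\rr(Y_{\rr,t},Y_{\rd,t}|x_t(\tilde w))}{K_\rr(Y_{\rr,t},Y_{\rd,t}|\phi_\rr(x_t(\tilde w)))}\ \ge\ \beta_0:=n_2b_\rr(P_2)-c\Delta,
\end{equation}
where $c$ is a large constant depending only on the channel. If $b_\rr$ is not finite, this test is skipped and $\beta_0=0$. The destination now forms the estimate $\hat w$ described below. The relay can compute $\hat w$, and it also becomes alarmed if $\hat w\ne\tilde w$.

\item \emph{Phase 3} consists of $J=\lfloor n_3/\Delta\rfloor+2$ rounds. Fix a word $\xi$ in which each input pair $x$ occurs $\lceil\Delta P_3(x)+\ln^2n\rceil$ times. If the relay is alarmed at the start of a round, the two nodes send $\phi_\rd(\xi)$, with $\phi_\rd$ applied letter by letter. Otherwise they send $\xi$ if $\tilde w=w$, and $\phi_\rr(\xi)$ if $\tilde w\ne w$. The relay's letters are the same in these last two cases. After each round, node $v\in\{\rr,\rd\}$ applies the test of Lemma~\ref{lem:test} for the channel $K_v$ and the words $\xi$ and $\phi_v(\xi)$. A failed test at the relay alarms it for the rest of the attempt.
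\end{itemize}
By~\eqref{eq:Delta} and the bound on $n_3$,
\begin{equation}\label{eq:J}
J\sqrt{\Delta\ln n}=O(\Delta).
\end{equation}
Phase 3 therefore has length at most $n_3+O(\Delta)$. By Lemma~\ref{lem:Lambda}, the whole attempt has length at most $\Lambda(k,L)+O(A\Delta)$.

\emph{2) Decoding:} A \emph{candidate} is a message $w'$ together with block ends $t'_1<\cdots<t'_q\le n_1$. It specifies the input pairs that would be sent in Phases 1 and 2 if the relay decoded $w'$ with these block ends. The candidate \emph{passes} if, for every $j\le q$, the sum of $\imath_\rd$ along these inputs over $t'_j<t\le n_1+n_2$ is at least
\[
\eta_j=(q-j+1)\delta+q\ln(n_1+1)+3\ln n=k-j\delta+O(\Delta).
\]
The estimate $\hat w$ is the first message that belongs to a passing candidate, or a fixed message if there is none. The destination accepts $\hat w$ if all its $J$ tests in Phase 3 pass.

\emph{3) Rejection Analysis:} Consider an ideal run of Phases 1 and 2 in which the relay always uses the true packets, and block $j\le q$ ends at the time $t_j$ when the score of $w_j$ reaches the threshold. The codebook letters at time $t$ are independent of the past. Hence the input-output pairs of the ideal run are independent, with input law $P_1$ in Phase 1 and $P_2$ in Phase 2.

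Conditionally on the ideal run, the exponential of the score of a value $a\ne w_j$ is a nonnegative martingale of mean one during block $j$. By the maximal inequality, this score reaches the threshold with probability at most $n^{-3}/F$. So, except with probability $qn^{-3}$, no wrong value does so in any block.

Assume also the conclusions of Lemma~\ref{lem:conc} for $\imath_\rr$ and $\imath_\rd$. Each of the first $q$ blocks, complete or not, then contributes at most $\delta+6\ln n$ to the sum of $\imath_\rr$. If fewer than $q$ blocks ended by time $n_1$, the sum over Phase 1 would be at most $k+O(\Delta)$. By~\eqref{eq:c1} it is at least $k'-O(\Delta)$. Thus, for large $A$, all $q$ blocks end in time, and the actual run coincides with the ideal one.

The same bound on the contributions gives $t_jI_\rr(P_1)\le j\delta+O(\Delta)$. By~\eqref{eq:c1}, it follows that $k't_j/n_1\le j\delta+O(\Delta)$. By~\eqref{eq:c2}, the sum of $\imath_\rd$ after time $t_j$ is then at least
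\[
(n_1-t_j)I_\rd(P_1)+n_2I_\rd(P_2)-O(\Delta)\ \ge\ \Big(1-\frac{t_j}{n_1}\Big)k'-O(\Delta)\ \ge\ k'-j\delta-O(\Delta).
\]
This exceeds $\eta_j$ for large $A$, so the true candidate passes.

Now fix a candidate whose message first differs from $w$ in packet $j$. Its input pairs after time $t'_j$ are independent of each other and of the ideal run, with laws $P_1$ or $P_2$. By Markov's inequality, it passes in the ideal run with probability at most $e^{-\eta_j}$. For each $j$ there are at most $F^{q-j+1}(n_1+1)^q$ such candidates. Some wrong message therefore passes with probability at most $qn^{-3}$.

When $b_\rr$ is finite, the summands of~\eqref{eq:test2} in the ideal run are independent and bounded, with mean $b_\rr(P_2)$. By Hoeffding's inequality, that test fails with probability $O(n^{-2})$. If $\tilde w=\hat w=w$ and the relay is not alarmed, Phase 3 produces a failed test with probability at most $2Jn^{-3}$. Altogether, the rejection probability is $O(n^{-2})$.

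\emph{4) Error Analysis:} Under the input $\phi_v(\xi)$, the test at node $v$ passes with probability at most $e^{-\beta_v}$. Here $\beta_v=\Delta\, b_v(P_3)-O(\sqrt{\Delta\ln n})$ if $b_v$ is finite. Otherwise the probability is zero, and we take $\beta_v=L'$. From~\eqref{eq:c3}, \eqref{eq:c4} and~\eqref{eq:J},
\begin{equation}\label{eq:ends}
(J-1)\beta_\rd\ge L'-O(\Delta),\qquad\beta_0+(J-1)\beta_\rr\ge L'-O(\Delta),\qquad\beta_0\ge-O(\Delta).
\end{equation}

Suppose that a wrong estimate is accepted. One possibility is that the relay is alarmed at the start of Phase 3. Then the destination's test passes under $\phi_\rd(\xi)$ in every round, which has probability at most $e^{-(J-1)\beta_\rd}$.

Otherwise $\tilde w=\hat w\ne w$, and the relay was not alarmed by~\eqref{eq:test2}. By Markov's inequality for the likelihood ratio, this has probability at most $e^{-\beta_0}$. Let $i$ be the first round in which the relay's test fails, with $i=J$ if none fails. The relay's test passes under $\phi_\rr(\xi)$ in the first $i-1$ rounds. The destination's test passes under $\phi_\rd(\xi)$ in the last $J-i$ rounds. Conditioning round by round, we bound the probability of this case, for each $i$, by
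\[
\exp\big(-\beta_0-(i-1)\beta_\rr-(J-i)\beta_\rd\big).
\]
The exponent is affine in $i$, so~\eqref{eq:ends} bounds this by $e^{-L'+O(\Delta)}$. The sum over all cases is at most $(J+1)e^{-L'+O(\Delta)}\le e^{-L}/8$ for large $A$. Lemma~\ref{lem:repeat} completes the proof.
\end{IEEEproof}

\begin{proposition}[Achievability of Theorem~\ref{thm:net}]\label{prop:net}
The upper bounds on $N^*(k,L)$ in parts (a), (b) and (c) of Theorem~\ref{thm:net} hold.
\end{proposition}

\begin{remark}
The links inside $S^\star$ have spare capacity. We use it to give every node of $S^\star$ a hash of the message, at no cost in rate. A wrong estimate then alarms all these nodes at once, so only the cuts containing $S^\star$ can hold the alarm back. The alarm travels in short rounds, in the spirit of the block protocols of~\cite{LS}.
\end{remark}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:net}]
We begin with part (b).

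\emph{1) Distribution of a Hash:} Every minimum cut contains $S^\star$, so no link with both ends in $S^\star$ leaves a minimum cut. Choose an integer $\kappa\ge2$ such that $(1-1/\kappa)C(S)\ge C$ for every non-minimum cut $S$. On each link inside $S^\star$, reserve every $\kappa$th channel use and put $C'_e=(1-1/\kappa)C_e$. On the other links put $C'_e=C_e$. The minimum cut value for the capacities $C'_e$ is still $C$.

Let $S'$ be the set of nodes reachable from $\rs$ within $S^\star$. Every link leaving $S'$ also leaves $S^\star$. Hence $S'$ is a minimum cut, and so $S'=S^\star$. There is thus a directed tree rooted at $\rs$ that spans $S^\star$.

Include in the codebook a uniformly random function $\psi$ from the messages to a set of size $\lceil e^{2\gamma k}\rceil$. Divide the reserved times up to $k/C$ into $|\calV|$ consecutive batches of $\lfloor k/(\kappa C|\calV|)\rfloor$ times each. The tree links at depth $i$ forward $\psi(w)$ during batch $i$, using block codes. The reliability function of block codes is positive below capacity~\cite[Ch.~5]{Gal}. We can therefore fix $\gamma>0$ so small that each of these codes has maximal error probability at most $e^{-2\gamma k}$.

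\emph{2) Delivery:} On each link, divide the unreserved channel uses into \emph{slots}. A slot carries one packet, using a fresh random codebook with independent letters drawn from a capacity-achieving distribution. It ends when the information density of some packet value reaches $\delta+3\ln n$. The tail knows this time through link feedback. Unassigned slots carry a dummy packet.

As in the proof of Proposition~\ref{prop:relay}, compare this with an ideal run in which every slot ends when the true value reaches the threshold. We need only $O(n/\Delta)$ slots. Except with probability $O(n^{-2})$, no wrong value reaches the threshold in any of them, and the conclusions of Lemma~\ref{lem:conc} hold on every link up to time $2n/C$. In that case, the information density accumulated on link $e$ by time $t$ is $C'_et+O(\Delta)$. At the end of slot $j$ it lies between $j(\delta+3\ln n)$ and $j(\delta+6\ln n)$. By~\eqref{eq:Delta}, slot $j$ therefore begins and ends within $O(\Delta)$ of the nominal time $ju_e$, where $u_e=\delta/C'_e$.

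By the max-flow min-cut theorem~\cite{FF}, there are simple paths $p=1,\ldots,p_0$ from $\rs$ to $\rd$, with values $f_p>0$, such that $\sum_pf_p=C$ and $\sum_{p\ni e}f_p\le C'_e$. Allot at most $\lceil qf_p/C\rceil$ of the $q$ packets to path $p$. On the $l$th link of path $p$, give its $i$th packet the \emph{due time} $i\delta/f_p+lG$, where $G$ is chosen below. On each link, take the packets in order of due time. Assign to each one the first free slot whose nominal time is not earlier than its due time.

On link $e$, an interval of length $z$ contains at most $z/u_e+p_0$ due times. Suppose that a packet with due time $a$ receives slot $j$, and let $j',\ldots,j$ be the maximal run of occupied slots ending at $j$. All packets in this run have due times in $((j'-1)u_e,a]$. Hence
\[
j-j'+1\le a/u_e-(j'-1)+p_0,\qquad\text{that is,}\qquad ju_e\le a+p_0u_e .
\]
Each packet's slot thus begins and ends within $c'\Delta$ of its due time, for a constant $c'$. With $G=3c'\Delta$, every packet arrives at a node before it has to be forwarded.

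At a fixed time $k/C+O(\Delta)$, taken to be at least $k/C$, the destination assembles its estimate $\hat w$. Any missing packet, here or at a relay, is replaced by $1$. Then $\bbP(\hat w\ne w)=O(n^{-2})$. All nodes know $\hat w$ through destination feedback. Also, $\hat w$ is independent of $\psi$, because delivery ignores the reserved channel uses.

\emph{3) Confirmation:} A node of $S^\star$ becomes alarmed if the hash value it holds differs from $\psi(\hat w)$. Put
\[
\ell=\lceil\Delta\rceil,\qquad J_0=\lfloor L'/(\ell B^\star)\rfloor+1,\qquad J=J_0+|\calV|,
\]
and run $J$ rounds of length $\ell$. On link $e$, let $(x_e,z_e)$ attain $B_e$. During a round, the tail repeats $z_e$ if it is alarmed and $x_e$ otherwise. The head applies Lemma~\ref{lem:test} to these two words and becomes alarmed if the test fails. Alarms persist. The destination accepts if it is not alarmed at the end.

The attempt has length $k/C+L/B^\star+O(A\Delta)$. A rejection requires a delivery error, a hash decoding error, or a test that fails under $x_e$. Its probability is therefore $O(n^{-2})$.

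\emph{4) Error Analysis:} Let $T_j$ be the set of alarmed nodes after $j$ rounds. The event that $\hat w\ne w$ and $T_0\not\supseteq S^\star$ requires a hash collision or a hash decoding error. Its probability is at most $|\calV|e^{-2\gamma k}\le e^{-L}/16$, since $L\le\gamma k$.

If $T_0\supseteq S^\star$ and the destination accepts, then $T_0\subseteq\cdots\subseteq T_J$ is a chain of cuts containing $S^\star$. There are at most $(J+2)^{|\calV|}$ such chains. Each has at least $J_0$ rounds with $T_j=T_{j-1}$. In such a round, the test passes under $z_e$ on every link leaving $T_{j-1}$. The links are independent, so given the past this has probability at most $\exp(-\ell B^\star+O(\sqrt{\ell\ln n}))$, which is zero if $B^\star=\infty$. By~\eqref{eq:Delta}, the sum over chains is at most
\[
(J+2)^{|\calV|}e^{-L'+O(\Delta)}\le e^{-L}/16
\]
for large $A$. Lemma~\ref{lem:repeat} now gives part (b).

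For part (a), omit the hash and alarm the source if $\hat w\ne w$. The same proof applies for every $L$, with $\{\rs\}$ and $B_{\min}$ in place of $S^\star$ and $B^\star$.

\emph{5) Cascades:} Let link $i$ join node $i-1$ to node $i$. Put $\bar C_i=\min_{j\le i}C_j$ and $\bar B_i=\min_{j\ge i}B_j$. Use the slots of Step 2 with no reserved times, and give packet $j$ the due time $j\delta/\bar C_i+iG$ on link $i$. These times are at least $\delta/C_i$ apart on link $i$, and they increase by at least $G$ from one link to the next. So, except with probability $O(n^{-2})$, node $i$ holds the correct message by a fixed time $\theta_i=k/\bar C_i+O(\Delta)$. Take the $\theta_i$ to be nondecreasing multiples of $\ell$.

At time $\theta_i$, node $i-1$ knows the estimate of node $i$ through link feedback. It becomes alarmed if that estimate differs from its own. From then on, link $i$ runs the rounds of Step 3. With $J_i=\lfloor L'/(\ell\bar B_i)\rfloor+1$, end the attempt at time
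\[
N_0=\max_i\{\theta_i+(J_i+m)\ell\}=\max_{i\le j}\{k/C_i+L/B_j\}+O(A\Delta).
\]
The rejection probability is again $O(n^{-2})$.

Suppose that a wrong message is accepted. Then two consecutive estimates differ, so there is a largest $i$ for which node $i-1$ is alarmed at time $\theta_i$. Consider a round starting at a time $t\ge\theta_i$, and let $j-1$ be the alarmed node nearest the destination. Then $j\ge i$, and the maximality of $i$ forces $\theta_j\le t$. Thus link $j$ carries its alarm letter in this round.

The index $j$ increases in fewer than $m$ rounds. In at least $J_i$ other rounds, the test on a link $j\ge i$ passes under the alarm letter. For a given list of the times at which the nodes become alarmed, these rounds and links are fixed, and the probability is at most $e^{-L'+O(\Delta)}$. There are at most $(N_0+2)^m$ lists. For large $A$, Lemma~\ref{lem:repeat} gives part (c).
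\end{IEEEproof}

\section{Converse Proofs}\label{sec:conv}
Fix an $(M,N,e^{-L})$ code with $L\ge\ln k$. The lower bounds to be proved are $O(n)$, so we may assume that $N=O(n)$. Let $\calF_t$ be generated by $W$ and all outputs up to time $t$. The tuple $X_t$ of all inputs at time $t$ is $\calF_{t-1}$-measurable.

\begin{definition}
A \emph{view} consists of a fixed sub-tuple $U_t$ of the outputs, containing the destination's observation, and a fixed sub-tuple $\bar X_t$ of the inputs that is a function of $U^{t-1}$. For a view, let $K(\cdot|x)$ be the law of $U_t$ given $X_t=x$, and put
\[
b(x)=\max_{x':\,\bar x'=\bar x}D\big(K(\cdot|x)\|K(\cdot|x')\big),\qquad\pi_t(w)=\bbP(W=w|U^t).
\]
On histories of probability zero, $\pi_t$ is taken to be uniform. For a conditional distribution $Q(u|\bar x)$, write $d_Q(x)=D(K(\cdot|x)\|Q(\cdot|\bar x))$.
\end{definition}

The next three lemmas hold for every view. They are proved in Appendix~\ref{app:conv}.

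\begin{lemma}\label{lem:fano}
We have $\bbE\ln\pi_\tau(W)\ge-2$ and $\bbE[1-\pi_\tau(W)]\le2e^{-L}$.
\end{lemma}

\begin{lemma}\label{lem:deliver}
Let $\sigma\le\theta\le\tau$ be stopping times of $(\calF_t)$. For each $t$, let $g_t$ be a distribution on the messages that is a function of $U^t$. Then, for any conditional distributions $Q$ and $Q'$,
\[
k+\bbE\ln g_\theta(W)\le\bbE\sum_{t=1}^{\sigma}d_Q(X_t)+\bbE\sum_{t=\sigma+1}^{\theta}d_{Q'}(X_t)+4\ln(N+2).
\]
\end{lemma}

\begin{lemma}\label{lem:confirm}
Suppose that $b(x)<\infty$ for all $x$. Let $\theta\le\tau$ be a stopping time of $(\calF_t)$ such that $\pi_t(W)\le1/2$ for all $t<\theta$. Then
\[
\bbE\sum_{t=\theta+1}^{\tau}b(X_t)\ge L-O(1).
\]
\end{lemma}

\begin{remark}
Splitting the transmission at a threshold of the posterior comes from~\cite{BNRT}, and the drift of the log-odds is used in~\cite{Bur,NJW}. The additional feature here is that the stopping times in Lemmas~\ref{lem:deliver} and~\ref{lem:confirm} need not be observable from the view. This lets several cuts share one division of time into phases.
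\end{remark}

\begin{proposition}[Converse of Theorem~\ref{thm:relay}]
For a relay channel with complete feedback and $C>0$, we have $N\ge\Lambda(k,L)-O(\ln n)$.
\end{proposition}
\begin{IEEEproof}
The relay's view is $U=(Y_\rr,Y_\rd)$ with $\bar X=X_\rr$. The destination's view is $U=Y_\rd$ with $\bar X$ empty. Their functions $b$ are $b_\rr$ and $b_\rd$. Denote their posteriors by $\pi^\rr$ and $\pi^\rd$, and put
\[
\theta_\rd=\min\big\{\tau,\inf\{t:\pi^\rd_t(W)>1/2\}\big\},\qquad
\theta_\rr=\min\big\{\theta_\rd,\inf\{t:\pi^\rr_t(W)>1/2\}\big\}.
\]
Call the intervals $(0,\theta_\rr]$, $(\theta_\rr,\theta_\rd]$ and $(\theta_\rd,\tau]$ Phases 1, 2 and 3. Let $n_i$ be the expected length of Phase $i$. Define the distribution $P_i$ by letting $n_iP_i(x)$ be the expected number of times in Phase $i$ at which $X_t=x$. If $n_i=0$, choose $P_i$ arbitrarily. Then $n_1+n_2+n_3\le N$.

Apply Lemma~\ref{lem:deliver} to the relay's view with $\sigma=\theta=\theta_\rr$ and $g_t=(\pi^\rr_t+\pi^\rd_t)/2$. Let $Q$ be the law of $(Y_\rr,Y_\rd)$ given $X_\rr$ under $P_1$, so that $\sum_xP_1(x)d_Q(x)=I_\rr(P_1)$. If $\theta_\rr<\tau$, then $g_{\theta_\rr}(W)>1/4$. In all cases, therefore, $g_{\theta_\rr}(W)\ge\pi^\rd_\tau(W)/4$. By Lemma~\ref{lem:fano},
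\[
n_1I_\rr(P_1)\ge k-O(\ln n).
\]

Next apply Lemma~\ref{lem:deliver} to the destination's view with $\sigma=\theta_\rr$, $\theta=\theta_\rd$ and $g_t=\pi^\rd_t$. Let $Q$ and $Q'$ be the laws of $Y_\rd$ under $P_1$ and $P_2$. Since $g_{\theta_\rd}(W)\ge\pi^\rd_\tau(W)/2$,
\[
n_1I_\rd(P_1)+n_2I_\rd(P_2)\ge k-O(\ln n).
\]

Finally, apply Lemma~\ref{lem:confirm} to the relay's view at $\theta_\rr$ and to the destination's view at $\theta_\rd$. This gives
\[
n_2b_\rr(P_2)+n_3b_\rr(P_3)\ge L-O(1),\qquad n_3b_\rd(P_3)\ge L-O(1),
\]
each whenever the corresponding $b_v$ is finite. Thus $(n_i,P_i)$ satisfies~\eqref{eq:c1}--\eqref{eq:c4} with $k$ and $L$ replaced by nonnegative numbers that are smaller by at most $O(\ln n)$. Subadditivity and homogeneity of $\Lambda$ give the claim.
\end{IEEEproof}

\begin{proposition}[Converse of Theorem~\ref{thm:net}]
For any cuts $S\subseteq T$ of a network with link and destination feedback, $N\ge k/C(S)+L/B(T)-O(\ln n)$. In particular, the lower bounds in Theorem~\ref{thm:net} hold.
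\end{proposition}
\begin{IEEEproof}
For a cut $S$, let $U$ consist of the outputs of all links with at least one end outside $S$. Let $\bar X$ consist of the inputs of the links whose tails lie outside $S$. A node outside $S$ observes only part of $U$, so this is a view. Its function $b$ is at most $B(S)$. Since $S\subseteq T$, the view of $T$ is contained in the view of $S$.

Let $\pi_t$ be the posterior for the view of $T$, and put $\theta=\min\{\tau,\inf\{t:\pi_t(W)>1/2\}\}$. Apply Lemma~\ref{lem:deliver} to the view of $S$ with $g_t=\pi_t$ and $\sigma=\theta$. For $Q$, take the product of the capacity-achieving output distributions on the links leaving $S$ and the true channels on the other links of the view. Each row of a DMC has divergence at most the capacity from its capacity-achieving output distribution~\cite[Theorem~4.5.1]{Gal}. Hence $d_Q\le C(S)$. Since $\pi_\theta(W)\ge\pi_\tau(W)/2$, Lemma~\ref{lem:fano} yields
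\[
C(S)\,\bbE\theta\ge k-O(\ln n).
\]
This suffices if $B(T)=\infty$. Otherwise, Lemma~\ref{lem:confirm} for the view of $T$ gives $B(T)\,\bbE(\tau-\theta)\ge L-O(1)$. Adding the bounds on $\bbE\theta$ and $\bbE(\tau-\theta)$ proves the inequality.

For part (b), take $S=S^\star$. For part (c), take $S=\{0,\ldots,i-1\}$ and $T=\{0,\ldots,j-1\}$.
\end{IEEEproof}

\appendices
\section{Proofs of Lemmas~\ref{lem:repeat}--\ref{lem:Lambda}}\label{app:ach}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:repeat}]
For a given codebook and message, let $\alpha$ be the probability of rejection and $\beta$ that of wrong acceptance. The average of $n\alpha+8e^L\beta$ over codebooks and messages is at most $2$. Hence there is a codebook for which at least half of the messages have $\alpha\le4/n$ and $\beta\le e^{-L}/2$. Keep $M$ of these messages, and repeat the attempt until the destination accepts. An accepted estimate outside the retained set is replaced by a fixed message. Every node sees the destination's observations, so it knows when to restart. The expected length is at most $N_0/(1-4/n)=N_0+O(1)$. For $n\ge8$, the error probability is at most $(e^{-L}/2)/(1-4/n)\le e^{-L}$.
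\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:test}]
In case (a), pass if
\[
\sum_t\ln\frac{K(Y_t|x_t)}{K(Y_t|z_t)}\ge\sum_td_t-c\sqrt{\ell\ln n}.
\]
Under $x^\ell$ the summands are independent and bounded, with means $d_t$. Hoeffding's inequality gives the first claim for a suitable constant $c$. Under $z^\ell$ the likelihood ratio has mean at most one, and Markov's inequality gives the second claim.

In case (b), pass if $K(Y_t|z_t)=0$ for some $t$. This never happens under $z^\ell$. Under $x^\ell$ the test fails with probability at most $(1-p_{\min})^{\ln^2n}$, where $p_{\min}$ is the least positive entry of $K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:conc}]
Almost surely $\imath_t\ge\ln p_{\min}$. Let $\mathcal X$ be the input alphabet. Summing over pairs $(x,y)$ of positive probability,
\[
\bbE e^{\imath_t}=\sum_{x,y}K(y|x)\,\bbP(X_t=x|Y_t=y,\bar X_t=\bar x)\le|\mathcal X| .
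\]
Hence $\bbP(\imath_t>3\ln n)\le|\mathcal X|n^{-3}$. The two bounds also show that the $\imath_t$ are uniformly sub-exponential. Bernstein's inequality~\cite[Theorem~2.8.1]{Ver} bounds the probability that a given partial sum deviates from its mean by more than $z$ by $2\exp(-c\min\{z^2/n,z\})$, for a constant $c>0$. Take $z$ to be a large multiple of $\sqrt{n\ln n}$, and sum over $t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:Lambda}]
The functions $I_\rr$ and $I_\rd$ are continuous and concave in $P$. In the variables $n_iP_i(x)$, Definition~\ref{def:relay} is therefore a convex program. Convexity of relative entropy gives $b_v(P)\ge I_v(P)$ when $b_v$ is finite. So, at a distribution attaining $C$, all the functions appearing in the constraints are at least $C$. It follows that the program is strictly feasible, that its minimum is attained, and that $\mathcal D$ is compact.

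Attach the multipliers $\mu_\rr,\mu_\rd,\nu_\rr,\nu_\rd$ to~\eqref{eq:c1}--\eqref{eq:c4}. The Lagrangian is bounded below exactly when~\eqref{eq:dual} holds. Strong duality gives
\[
\Lambda(k,L)=\max_{\mathcal D}\big\{(\mu_\rr+\mu_\rd)k+(\nu_\rr+\nu_\rd)L\big\},
\]
which proves the first assertion.

If~\eqref{eq:c1} and~\eqref{eq:c2} hold with $k>0$, concavity at $P=(n_1P_1+n_2P_2)/(n_1+n_2)$ gives $(n_1+n_2)C\ge k$. Equality is attained with $n_2=0$, so $\Lambda(k,0)=k/C$. Finally, $\Lambda(1,z)$ is the maximum of a compact family of affine functions of $z$. Its right derivative at zero is the largest slope among those that attain the maximum at zero. That slope is $1/B_{\rm rel}$.
\end{IEEEproof}

\section{Proofs of Lemmas~\ref{lem:fano}--\ref{lem:confirm}}\label{app:conv}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:fano}]
The view contains the destination's observations. Thus $\tau$ is a stopping time of the view, $\pi_\tau$ is the posterior given $U^\tau$, and $\hat W$ is a function of $U^\tau$. Fano's inequality gives $-\bbE\ln\pi_\tau(W)\le\ln2+ke^{-L}\le2$. Moreover,
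\[
\bbE\pi_\tau(W)=\bbE\sum_w\pi_\tau(w)^2\ge\big(\bbE\pi_\tau(\hat W)\big)^2\ge(1-e^{-L})^2\ge1-2e^{-L}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:deliver}]
We may assume that both sides are finite. For integers $0\le a\le t$, put
\[
\Gamma_{a,t}=\prod_{i=1}^{a}\frac{Q(U_i|\bar X_i)}{K(U_i|X_i)}\prod_{i=a+1}^{t}\frac{Q'(U_i|\bar X_i)}{K(U_i|X_i)} .
\]
Run the same encoders on an auxiliary system in which $U_i$ is drawn from $Q(\cdot|\bar X_i)$ for $i\le a$, and from $Q'(\cdot|\bar X_i)$ afterwards. The other outputs are drawn from their true conditional law given $(X_i,U_i)$, chosen arbitrarily where it is undefined. Since $\bar X_i$ is a function of $U^{i-1}$, in this system $U^t$ is independent of $W$. Hence $Mg_t(W)$ has mean one there. Changing measure gives $\bbE[Mg_t(W)\Gamma_{a,t}]\le1$ in the true system.

The weights $\omega(t)=1/((t+1)(t+2))$, $t\ge0$, sum to one. Multiplying the last bound by $\omega(a)\omega(t)$ and summing over $a$ and $t$, we obtain
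\[
\bbE\big[\omega(\sigma)\,\omega(\theta)\,Mg_\theta(W)\,\Gamma_{\sigma,\theta}\big]\le1 .
\]
Since $\bbE\sigma\le\bbE\theta\le N$, Jensen's inequality gives
\[
k+\bbE\ln g_\theta(W)\le-\bbE\ln\Gamma_{\sigma,\theta}+4\ln(N+2).
\]
By the finiteness assumption, almost surely no factor of $\Gamma_{\sigma,\theta}$ vanishes, so $|\ln\Gamma_{\sigma,\theta}|$ is at most a constant times $\theta$. The events $\{i\le\sigma\}$ and $\{\sigma<i\le\theta\}$ belong to $\calF_{i-1}$. Conditioning the $i$th term on $\calF_{i-1}$ shows that $-\bbE\ln\Gamma_{\sigma,\theta}$ is the sum of the two expectations on the right side of the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:confirm}]
Since $b$ is finite, all rows $K(\cdot|x)$ with the same $\bar x$ have the same support. Every message therefore keeps a positive posterior, and
\[
Z_t=\ln\frac{\pi_t(W)}{1-\pi_t(W)}
\]
is finite. On $\{W=w\}$, let $p$ be the law of $U_t$ given $U^{t-1}$ and $W=w$, and let $p'$ be its law given $U^{t-1}$ and $W\ne w$. Bayes' rule gives $Z_t-Z_{t-1}=\ln[p(U_t)/p'(U_t)]$. Both $p$ and $p'$ are mixtures of rows $K(\cdot|x')$ with $\bar x'=\bar X_t$. Hence $|Z_t-Z_{t-1}|\le\ln(1/p_{\min})$, where $p_{\min}$ is the least positive entry of $K$. By convexity of relative entropy,
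\[
\bbE[Z_t-Z_{t-1}|\calF_{t-1}]=D\big(K(\cdot|X_t)\|p'\big)-D\big(K(\cdot|X_t)\|p\big)\le b(X_t).
\]
The increments are bounded and $\bbE\tau<\infty$, so optional stopping gives
\[
\bbE Z_\tau-\bbE Z_\theta\le\bbE\sum_{t=\theta+1}^\tau b(X_t).
\]
Since $Z_0\le0$, the hypothesis on $\theta$ implies $Z_\theta\le\ln(1/p_{\min})$. Lemma~\ref{lem:fano} and Jensen's inequality give $\bbE Z_\tau\ge-2-\ln(2e^{-L})\ge L-3$.
\end{IEEEproof}

\section{Proofs of Corollaries~\ref{cor:relay} and~\ref{cor:net}}
Let $k=\ln\lceil e^{NR}\rceil$. If $N^*(k,L)<N$, then $\eps^*(R,N)\le e^{-L}$. If $N^*(k,L)>N$, then $\eps^*(R,N)\ge e^{-L}$.

First fix $0<R<C$ and $a>0$, and take $L=aN$, so that $\Delta=o(N)$. For the relay channel, Theorem~\ref{thm:relay} gives $N^*(k,L)/N\to\Lambda(R,a)$. The function $\Lambda(R,\cdot)$ is convex and nondecreasing, and $\Lambda(R,0)=R/C<1$. Let $\bar a=\sup\{a:\Lambda(R,a)\le1\}$. Then $\Lambda(R,a)<1$ for $a<\bar a$, and $\Lambda(R,a)>1$ for $a>\bar a$. Thus $\rvE(R)=\bar a$, which is~\eqref{eq:relayE}.

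The same substitution in Theorem~\ref{thm:net} gives the statements about $\rvE(R)$ in Corollary~\ref{cor:net}. The range of rates in~\eqref{eq:netE} is the one on which $B^\star(1-R/C)\le\gamma R$. On that range, part (b) applies to every $a<B^\star(1-R/C)$, and part (a) supplies the converse.

Now take $R=C-\rho_N$ and $L=aN\rho_N$. By~\eqref{eq:rho}, we have $L\ge\ln k$ for large $N$, $L=o(k)$, and $\Delta=o(N\rho_N)$. Let $\tilde B=B_{\rm rel}$ for the relay channel and $\tilde B=B^\star$ for a network. Theorem~\ref{thm:relay} with Lemma~\ref{lem:Lambda}, or Theorem~\ref{thm:net}(b), gives
\[
N^*(k,L)=N+N\rho_N\Big(\frac a{\tilde B}-\frac1C+o(1)\Big).
\]
This is eventually below $N$ if $a<\tilde B/C$, and above $N$ if $a>\tilde B/C$. Hence $E^*=\tilde B/C$.

\end{document}
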